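# ON THE ARITY OF SYMMETRIC OPERATIONS NEEDED FOR Γ-COMPLETENESS

Claude

*Autonomous unpublished manuscript*

This note belongs to the algebraic theory of classification algorithms ([1], [2]). We consider algorithms on $q\times l$ matrices that commute with all permutations of the rows (objects) and of the columns (classes). They are to be assembled from entrywise mappings and arbitrary symmetric operations on $p$ Boolean matrices, with no limit on the number or cost of the operations. We prove that, for $q\ge l\ge2$ and $q\ge16$, the least $p$ for which these algorithms form a Γ-complete subcategory satisfies

$$\min\{\log l,\ \log\log q-\log\log\log q\}-O(1)\le p\le\min\{\log l,\ 6\log\log q\}+O(1).\tag{1}$$

Logarithms are binary and implied constants are absolute. In particular, no fixed arity suffices for all $q$ and $l$. For an arbitrary symmetry group we give an upper bound that is attained by the alternating groups.

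Rudakov [2] asked when problems with symmetric restrictions can be solved by functional morphisms alone, and gave a criterion for a functional category to be Γ-complete. Zorin [3] studied further the functional restrictions that correspond to given symmetric ones. One might hope to extend this reduction by allowing all functional subcategories at once, together with some symmetric operations of small arity. Our results measure how large that arity must be. The lower bound comes from a matrix without symmetries on which every algorithm of smaller arity acts entrywise.

The example uses the known fact that the parity of a permutation of $k$ symbols is invisible over fewer than $k$ letters ([4], Proposition 3.3; compare the bound on tensor order in [5]). There the symmetry group is itself alternating. The row and column group is already determined by its orbits on Boolean matrices with two ones, so here the parity has to be hidden in the input. Rigid structures that appear symmetric to logics with few variables were constructed in [6], and a hierarchy of generalized quantifiers by the number and arity of their arguments was established in [7]. These results concern definability on structures of unbounded size, whereas we fix the size and admit every symmetric operation over a small alphabet. Merging colours without enlarging an automorphism group is studied in [8] and [9]. The unbounded lower bound in [9] concerns Weisfeiler–Leman refinement, rather than arbitrary symmetric operations.

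Let $S=\{1,\dots,q\}\times\{1,\dots,l\}$ be the set of *cells*. A matrix over a set $A$ of *letters* is a mapping $a\colon S\to A$. The set of these matrices is $\mathfrak C(A)$, and $\mathfrak C^p(A)$ is identified with $\mathfrak C(A^p)$. For a group $\sigma$ of permutations of $S$, the *symmetric category* $\Sigma$ consists of the mappings $u\colon\mathfrak C(A)\to\mathfrak C(B)$ such that $u(a\circ g)=u(a)\circ g$ for all $g\in\sigma$. Every $f\colon A\to B$ gives a *pointwise* morphism $a\mapsto fa=f\circ a$. Symmetric and alternating groups are denoted by $\mathfrak S_k$ and $\mathfrak A_k$.

Following [2], a set $X\subseteq\mathfrak C(A)$, $|A|>1$, is a *base* for a category if every matrix over $A$ has the form $u(a_1,\dots,a_p)$, with $u$ a morphism and all $a_i\in X$. A subcategory of $\Sigma$ is *Γ-complete* if every base for $\Sigma$ is a base for it. A single matrix with trivial stabilizer in $\sigma$ forms a base for $\Sigma$ ([2], Theorem 1).

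DEFINITION 1. For $m\ge1$, let $\Sigma[m]$ be the subcategory generated, under composition and the pairing $a\mapsto(u(a),v(a))$, by all pointwise morphisms and all morphisms of $\Sigma$ with domain $\mathfrak C(A)$, $|A|\le m$. Let $\gamma(\sigma)$ be the least $m$ for which $\Sigma[m]$ is Γ-complete in $\Sigma$. Let $w(\sigma)$ be the least $m$ for which $\Sigma[m]$ contains every morphism of $\Sigma$ with finite domain. For $\sigma=\mathfrak S_q\times\mathfrak S_l$ we write $\gamma(q,l)$ and $w(q,l)$.

These categories are complete and admissible in the sense of [2], since they contain the pointwise morphisms and are closed under pairing. Coding letters by bits shows that the pointwise morphisms and the symmetric operations $\mathfrak C^p(\{0,1\})\to\mathfrak C(\{0,1\})$ generate $\Sigma[2^p]$. Thus the number $p$ in (1) is $\lceil\log\gamma(q,l)\rceil$.

REMARK. In a functional category each cell has a type and an ordered list of cells. The output at a cell is an arbitrary function of its type and of the inputs at the listed cells. Over a finite alphabet such a morphism is a pointwise function of morphisms of the same category that either write down the types or fetch one bit from one position of each list. Hence every morphism with finite domain of a functional subcategory of $\Sigma$ lies in $\Sigma[2]$. Any particular evaluation involves only finitely many letters. Therefore adjoining all functional subcategories of $\Sigma$ to $\Sigma[m]$, $m\ge2$, creates no new bases.

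An *isomorphism* from $a$ to $b$ is an element $g\in\sigma$ with $b\circ g=a$. We write $(a,z)\cong(b,z')$ if some isomorphism takes the cell $z$ to $z'$. A mapping $u$ belongs to $\Sigma$ precisely when $u(a)(z)$ depends only on the isomorphism class of $(a,z)$.

DEFINITION 2. A pair $(c,c')$ of matrices over a finite alphabet is *$m$-stable* if

$$a(z)=b(z')\ \Longrightarrow\ (ha,z)\cong(hb,z')$$

for all $a,b\in\{c,c'\}$, all cells $z,z'$, and all mappings $h$ of the alphabet into an $m$-element set. The pair is *homogeneous* if it is $m$-stable for every $m$. A matrix $c$ is $m$-stable if $(c,c)$ is.

LEMMA 1. (a) *If $(c,c')$ is $m$-stable, then for every morphism $u$ of $\Sigma[m]$ defined on these matrices there is an $f$ with $u(c)=fc$ and $u(c')=fc'$.*

(b) *If every $m$-stable pair is homogeneous, then $w(\sigma)\le m$.*

(c) $\gamma(\sigma)\le w(\sigma)$.

PROOF. (a) Each generator of $\Sigma[m]$ takes pairs of the form $(fc,fc')$ to pairs of the same form. This is clear for pointwise morphisms and follows from stability for the others. The property survives composition and pairing.

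(b) Let $A$ be finite. There are finitely many pairs $(a,z)$ over $A$. By pairing finitely many morphisms of $\Sigma[m]$, including the identity, we therefore obtain a morphism $U$ on $\mathfrak C(A)$ such that $U(a)(z)=U(b)(z')$ implies $u(a)(z)=u(b)(z')$ for all morphisms $u$ of $\Sigma[m]$ on $\mathfrak C(A)$.

The mapping that writes in each cell $z$ the isomorphism class of $(hU(a),z)$ belongs to $\Sigma[m]$ whenever $h$ has at most $m$ values. Hence each pair $(U(a),U(b))$ is $m$-stable, and so homogeneous. Thus $U(a)(z)=U(b)(z')$ implies $(a,z)\cong(b,z')$. Every morphism of $\Sigma$ on $\mathfrak C(A)$ is consequently a pointwise function of $U$.

(c) In an expression $u(a_1,\dots,a_p)$ we may precede $u$ by a pointwise retraction onto the finite set of letters that occur. ∎

In particular, an $m$-stable matrix with trivial stabilizer and two equal entries is a base for $\Sigma$ but not for $\Sigma[m]$. We now construct such matrices.

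THEOREM 1. *Let $\sigma=\mathfrak S_q\times\mathfrak S_l$ and $3\le k\le l$.*

(a) *If $q\ge\frac12k!\lceil\log(k+1)\rceil$, there is a $(k-2)$-stable matrix with trivial stabilizer and two equal entries. Hence $\gamma(q,l)\ge k-1$.*

(b) *If $q\ge k!$, then $w(q,l)\ge k$.*

PROOF. Given functions $\varepsilon_1,\dots,\varepsilon_e\colon\{1,\dots,k\}\to\{\pm1\}$, put

$$P_b=\{\pi\in\mathfrak S_k\mid \operatorname{sgn}\pi=\varepsilon_b(\pi^{-1}(1))\}.$$

Call a transposition $\tau\in\mathfrak S_k$ *suitable* for $b$ if it fixes 1 or if $\varepsilon_b$ is constant. For such $\tau$, the mapping $\pi\mapsto\tau\pi$ exchanges $P_b$ with its complement. Thus $|P_b|=k!/2$, and $\pi^{-1}(1)$ takes all $k$ values on $P_b$.

Extend permutations to $\{1,\dots,l\}$ by the identity. For each $b$ and each $\pi\in P_b$, the matrix $c(\varepsilon)$ has the row

$$\big((b,\pi(1)),\dots,(b,\pi(l))\big).$$

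Each of the remaining $q-ek!/2$ rows has its own letters, independent of $\varepsilon$: one letter filling the first $k$ columns, and $l-k$ further distinct letters.

Let $\varepsilon,\varepsilon'$ be two systems of $e$ functions, possibly equal. Suppose that for each $b$ a mapping $h$ identifies two letters $(b,i),(b,i')$ whose transposition $\tau=(i\ i')$ is suitable in both systems. The rows given by $\pi$ and $\tau\pi$ then have the same image under $h$. The multiset of images of the rows from $P_b$ is therefore one half of the multiset obtained from all of $\mathfrak S_k$. It is the same for both systems and is invariant under permutations of the first $k$ columns.

Consequently every $g\in\mathfrak S_k$ is the column part of an isomorphism from $hc(\varepsilon)$ to $hc(\varepsilon')$ that fixes the additional rows. If $\pi'g=\pi$, this isomorphism can be chosen to take a prescribed row $\pi\in P_b$ to the row $\pi'\in P'_b$. Cells with equal letters in these two rows lie in columns $j,j'$ with $\pi(j)=\pi'(j')$, and $g=(\pi')^{-1}\pi$ takes $j$ to $j'$. Cells with equal letters in an additional row are also matched by some $g$. So the implication in Definition 2 holds for $h$.

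(a) Take $e=\lceil\log(k+1)\rceil$, and let $\varepsilon_b(j)=-1$ exactly when the $b$th binary digit of $j-1$ is 1. A mapping with at most $k-2$ values identifies two of the letters $(b,2),\dots,(b,k)$. Hence $c(\varepsilon)$ is $(k-2)$-stable.

The column part $g$ of an automorphism fixes all columns beyond the $k$th and satisfies $P_bg=P_b$. Therefore

$$\varepsilon_b(g^{-1}j)=\operatorname{sgn}(g)\,\varepsilon_b(j)\qquad\text{for all }b\text{ and all }j\le k.$$

The sign vector $(\varepsilon_b(1))_b$ consists of plus signs, and no $j$ has a vector consisting of minus signs. Thus $g$ is even. The sign vectors are distinct, so $g$ is the identity. The rows are distinct as well, so the automorphism is trivial. Finally, the letter $(1,1)$ occurs $k!/2>1$ times.

(b) Take the constant systems $\varepsilon=(+1,+1)$ and $\varepsilon'=(+1,-1)$. Every transposition is now suitable, so the pair $(c(\varepsilon),c(\varepsilon'))$ is $(k-1)$-stable. Its members are not isomorphic: the column permutation would have to be even for $b=1$ and odd for $b=2$. By Lemma 1(a), the morphism that writes the isomorphism class of the matrix in every cell does not belong to $\Sigma[k-1]$. ∎

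We turn to upper bounds. The first holds for every group. Its proof transfers the counting method of Lovász [10] and Müller [11] from subsets of edges to partitions of the alphabet.

THEOREM 2. *For every group $\sigma$ of permutations of $S$,*

$$w(\sigma)!\le2\max_{z\in S}|\sigma_z|,$$

*where $\sigma_z$ is the stabilizer of $z$. If $ql\ge3$ and $\sigma$ is the alternating group on $S$, then equality holds and $\gamma(\sigma)=w(\sigma)=ql-1$.*

PROOF. We may assume $w(\sigma)\ge2$. By Lemma 1(b), some $(w(\sigma)-1)$-stable pair is not homogeneous. Choose a violation of Definition 2 in which $h$ has the least possible number $k$ of values. Then $k\ge w(\sigma)$, and we obtain nonisomorphic pairs $(a,z)$, $(b,z')$ over $k$ letters that become isomorphic after every nontrivial identification of letters.

To each $g\in\sigma$ with $gz=z'$ assign the finest partition of the alphabet in which $a(x)$ and $b(gx)$ lie in the same part for all $x\in S$. Let $N'(\rho)$ count the $g$ with partition $\rho$. Define $N(\rho)$ in the same way with $(a,z)$ in place of $(b,z')$. Denote the partition into singletons by $\hat0$.

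For $\rho\ne\hat0$, the sum $\sum_{\pi\le\rho}N'(\pi)$ counts the isomorphisms between the two pairs after identification along $\rho$. Such isomorphisms exist, so their number equals the number $\sum_{\pi\le\rho}N(\pi)$ of automorphisms. Also $N'(\hat0)=0$ and $N(\hat0)\ge1$. By the recursion defining the Möbius function $\mu$ of the partition lattice,

$$N(\rho)-N'(\rho)=N(\hat0)\,\mu(\hat0,\rho).$$

The number $|\mu(\hat0,\rho)|=\prod_{B\in\rho}(|B|-1)!$ counts the permutations whose cycles form the partition $\rho$. Summing absolute values gives $k!\le2|\sigma_z|$.

Now let $\sigma$ be alternating, and let $c$ have distinct entries except that $c(z)=c(z')$. Its stabilizer is trivial. If $h$ has at most $ql-2$ values, then $hc(x)=hc(x')$ for two distinct cells $x,x'$ other than $z$. The even permutation $(z\ z')(x\ x')$ preserves $hc$ and takes $z$ to $z'$. Hence $c$ is $(ql-2)$-stable and $\gamma(\sigma)\ge ql-1$. Since $2|\sigma_z|=(ql-1)!$, equality follows. ∎

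From now on $\sigma=\mathfrak S_q\times\mathfrak S_l$, for which much better bounds hold. To prove $w(q,l)\le m$, it suffices to show that $(c,z)\cong(c',z')$ whenever $(c,c')$ is $m$-stable and $c(z)=c'(z')$; the case $c=c'$ is included. We first describe such pairs. The *content* of a row or column is its multiset of letters.

LEMMA 2. *Let $(c,c')$ be a 2-stable pair whose members share a letter. After permuting the rows and columns of $c'$, there are partitions $X_1,\dots,X_r$ of the rows and $Y_1,\dots,Y_s$ of the columns with the following property. All rows of one class have the same content in both matrices, different classes have no common letter, and likewise for columns. In particular, each letter that occurs is confined to one rectangle $X_i\times Y_j$ and meets every row and column of it.*

PROOF. Apply stability to the indicator function of a letter. It shows that this letter occurs equally often in $c$ and $c'$, and equally often in any two rows that share some letter. Group the rows by content. Different groups have disjoint letters, and each group has equally many rows in $c$ and $c'$. The same argument applies to columns. ∎

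THEOREM 3. *If $l\ge2$, then $w(q,l)\le l$ for every $q$.*

PROOF. Let $(c,c')$ be $l$-stable and arranged as in Lemma 2, and let $c(z)=c'(z')$, with both cells in row class 1. Let $M_i,M_i'$ be the multisets of row vectors of class $i$ in $c,c'$. Put

$$C_i=\{g\in\mathfrak S_l\mid gM_i=M_i'\},\qquad C_I=\bigcap_{i\in I}C_i,\qquad C_\varnothing=\mathfrak S_l.$$

Say that $g$ *matches* a cell of $c$ with a cell of $c'$ if it carries the column and the row vector of the first to those of the second. We need a $g$ that lies in every $C_i$ and matches $z$ with $z'$.

A class with only one letter is called *constant*; for it $C_i=\mathfrak S_l$. Call a set $I$ of nonconstant classes *separable* if the letters of each class in $I$ can be renamed injectively by numbers $1,\dots,l$ so that the contents of these classes become pairwise different. Perform this renaming and send all other letters to 1. Each class in $I$ is then recognizable by its content, and stability gives the following.

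(∗) If $I$ is separable, any two cells of $c$ and $c'$ with the same letter, whose class is constant or belongs to $I$, are matched by an element of $C_I$. In particular, $C_I\ne\varnothing$.

Suppose first that no class has $l$ distinct letters. A nonconstant class with $k$ letters can be given at least $\binom l2$ contents if $k\le l-2$, and $l(l-1)$ contents if $k=l-1$. In every case that can occur, this is at least $2+\lfloor\log l!\rfloor$. So every set of at most that many nonconstant classes is separable.

Start with $I=\{1\}$, or with $I=\varnothing$ if class 1 is constant. As long as $C_I\not\subseteq C_j$ for some $j$, adjoin $j$ to $I$. Each $C_I$ is empty or a coset of a subgroup, so each step at least halves its size. After $1+\lfloor\log l!\rfloor$ steps it would be empty, contrary to (∗). The process therefore stops earlier, and (∗) supplies the required $g$.

Suppose now that some class $i$ has $l$ distinct letters, and take $i=1$ if possible. By (∗), applied to $\{i\}$ or $\{i,1\}$, an element of $C_i$ matches $z$ with $z'$. It remains to show that $C_i\subseteq C_j$ for each nonconstant class $j\ne i$. Fix $v\in M_i$.

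If class $j$ has fewer than $l$ letters, then $\{i,j\}$ is separable. For $g\in C_i$, statement (∗) gives an element of $C_i\cap C_j$ taking $v$ to $gv$. The entries of $v$ are distinct, so this element is $g$.

Let class $j$ have $l$ letters. Stability, applied to the renaming for $I=\{i\}$, shows that all vectors in $M_i$ and $M_i'$ have a common multiplicity $n_i$. Define $n_j$ similarly. Rename the letters of both classes bijectively by $1,\dots,l$ so that a vector of $M_j$ coincides with $v$, and send all other letters to 1. This vector now occurs $n_i+n_j$ times. By stability, so does every row of class $i$ or $j$ in either matrix. After renaming, therefore, $M_i$ and $M_j$ have the same support, and so do $M_i'$ and $M_j'$. Hence $C_i=C_j$. ∎

When $l$ is large compared with $\log q$, we need a fact about chains of permutation groups. It rests on three known results, of which the first two are proved in the cited papers using the classification of finite simple groups.

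(A) ([12], Theorem 1.1.) A primitive group $P$ of degree $b$ either has order $O(b^{1+\log b})$, or satisfies $\mathfrak A_d^e\le P\le\mathfrak S_d\wr\mathfrak S_e$ in the action on $e$-tuples of $k$-subsets of a $d$-set, where $1\le k\le d/2$ and $b=\binom dk^e$.

(B) ([13], Theorem 1.3.1(a).) Let $G$ be a permutation group of degree at most $n$, and let $\varphi\colon G\to\mathfrak A_d$ be an epimorphism with $d>\max\{8,2+\log n\}$. Then $\varphi(G_y)\ne\mathfrak A_d$ for some point $y$.

(C) ([14], Theorem 5.2A, with its parameter equal to $\lfloor d/2\rfloor$.) For $d\ge10$, a proper subgroup of $\mathfrak A_d$ of index less than $2^{d/2-1}$ preserves a nonempty set of fewer than $d/2$ points.

The idea of combining (B) with (C) is also taken from [13].

LEMMA 3. *Let $K_0\ge K_1\ge\cdots$ be permutation groups on a set $Y$, all with the same orbits. Suppose that $K_0$ also acts on a set $\Omega$, where $|Y|,|\Omega|\le n$ and $n\ge4$. Then for each $\omega\in\Omega$ there are $O(\log^6n)$ distinct orbits $K_t\omega$.*

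PROOF. Put $\lambda=\log n$. In the second case of (A) we have $ke\le\log b$ and $e\log d\le\log b$, and $b,k,e$ determine $d$. Hence the logarithms of the orders of primitive groups of a given degree $b\le n$ lie in a union of at most $1+\log^2b$ intervals, each of length $O(\lambda^2)$.

Let a group $G$ act transitively on at most $n$ points, and let $\{x\}=B_0\subset B_1\subset\cdots$ be a maximal chain of blocks. For $J\le G$, let $J^{(i)}$ be the group induced by the setwise stabilizer $J_{B_i}$ on the $G$-translates of $B_{i-1}$ inside $B_i$. The groups $G^{(i)}$ are primitive, of degrees $b_i$ with $\sum\log b_i\le\lambda$. Moreover, $|G^{(i)}:J^{(i)}|\le|G:J|$, and

$$|Jx|=\prod_i|J_{B_i}:J_{B_{i-1}}|.\tag{2}$$

The $i$th factor is the length of the orbit of $B_{i-1}$ under $J^{(i)}$.

We first prove the following assertion. *If $y\in Y$ and $J_t\le K_t$ is a descending sequence with $|K_t:J_t|\le2^{4\lambda^2}$, then $|J_ty|$ changes $O(\lambda^5)$ times.*

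For each $t$ choose a maximal chain of blocks containing $y$ for $K_t$ on the common orbit of $y$, extending the preceding chain. The values of $t$ split into at most $\lambda+1$ periods in which the chain is constant. By transitivity, the systems of translates are also constant in a period. There the groups $J_t^{(i)}$ descend, and $\log|J_t^{(i)}|$ is within $4\lambda^2$ of the logarithm of the order of a primitive group of degree $b_i$. Each change lowers it by at least 1. By (2), the number of changes of $|J_ty|$ in one period is

$$O\Big(\lambda^2\sum_i(1+\log^2b_i)\Big)=O(\lambda^4).$$

This proves the assertion.

Now fix a maximal chain of blocks containing $\omega$ for $K_0$ on $K_0\omega$. By (2), it suffices to show that the $i$th factor of $|K_t\omega|$ changes $O(\lambda^5\log b_i)$ times. Put $N_t=(K_t)_{B_i}$, $\beta=B_{i-1}$ and $P=K_0^{(i)}$. The factor is $|N_t\beta|$, and $|K_t:N_t|\le n$. If $P$ is of the first kind in (A), or of the second kind with $d\le2\lambda+9$, then $\log|P|=O(\lambda^2)$ and there are only $O(\lambda^2)$ changes.

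Otherwise let $N$ be the inverse image of $\mathfrak A_d^e$ in $N_0$. It is a normal subgroup of index at most $2^ee!$. Let $\varphi\colon N\to\mathfrak A_d$ be a coordinate projection. By (B), some $y\in Y$ has $\varphi(N_y)\ne\mathfrak A_d$. This subgroup has index at most $n$, so by (C) it preserves a nonempty set $T$ with $|T|<d/2$. Every point of the $d$-set is the intersection of two translates of $T$. It is therefore fixed by the stabilizer in $N$ of two suitable translates of $y$.

The point $\beta$ is an $e$-tuple of $k$-subsets. Treating its $ke$ elements in this way, we obtain points $y_1,\dots,y_u\in Y$, with $u\le2\log b_i$, whose pointwise stabilizer in $N$ fixes $\beta$. Put $J_t=N\cap K_t$, and let $V_t$ be the stabilizer of these points in $J_t$. Then

$$|N_t:V_t|=|N_t:J_t|\prod_{j=1}^u\big|(J_t)_{y_1,\dots,y_{j-1}}\,y_j\big|.$$

The first factor is the order of the image of $N_t$ in $N_0/N$, and changes $O(\lambda^2)$ times. The groups in the other factors have index at most $n\,2^ee!\,n^{2\lambda}\le2^{4\lambda^2}$ in $K_t$, so the assertion applies to them. Thus $|N_t:V_t|$ changes $O(\lambda^5\log b_i)$ times.

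If this index is the same at $t$ and $t+1$, then $N_t=N_{t+1}V_t$, because $V_{t+1}=V_t\cap N_{t+1}$. Since $V_t$ fixes $\beta$, it follows that $N_t\beta=N_{t+1}\beta$. ∎

The next theorem cannot be proved by merging letters while keeping the automorphism group unchanged: a matrix with $q$ different constant rows would need $q$ letters. We shall instead treat each row class separately, and then make the column permutations for the different classes agree.

THEOREM 4. *If $q,l\ge2$, then $w(q,l)=O(\log^6(ql))$.*

PROOF. Let the integer $R$ be the bound of Lemma 3 for $n=ql$, and put $m=4R+4$. Let $(c,c')$ be $m$-stable and arranged as in Lemma 2, and let $c(z)=c'(z')$. Denote the set of columns by $Y$. After transposing if necessary, assume $s\le r$.

Define $\theta$ to be 1 on the letters of $X_i\times Y_j$ for $i\le j$, and 0 on all other letters. A column of class $j$ then has $|X_1|+\dots+|X_j|$ ones. So whenever $\theta$ is a component of $h$, all isomorphisms among $hc,hc'$ preserve each $Y_j$.

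*First stage.* Fix a row class $i$. Put $Z=X_i\times Y$ and

$$K_0=\operatorname{Sym}(X_i)\times\prod_j\operatorname{Sym}(Y_j).$$

Initially give every letter of class $i$ the *stamp* 0. At step $t\ge1$, in every $K_{t-1}$-orbit on $Z$ that carries more than one letter of $c$, choose one letter and give it the stamp $t$. Let $K_t$ be the stabilizer in $K_{t-1}$ of the set of cells with stamp $t$. Stop when every orbit carries one letter.

After step $t$, let $h$ record the value of $\theta$ and the stamp of each letter, with a special symbol in place of the stamp for letters outside class $i$. For $t\le R$ this mapping has at most $2(R+2)\le m$ values. We verify inductively that $K_t$ is the group induced on $X_i\sqcup Y$ by the automorphisms of $hc$, and that no letter is chosen twice.

An automorphism of $hc$ preserves $X_i$, the sets $Y_j$ and the stamps. Conversely, an element of $K_t$ extends to an automorphism by fixing the other rows, which are constant on each $Y_j$. By stability, the cells carrying any one letter of class $i$ lie in a single $K_t$-orbit. The cells of a letter chosen at the next step are the intersection of that orbit with the set of cells with stamp $t+1$. They thus form a $K_{t+1}$-invariant set, and the letter is never chosen again. This completes the induction.

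It follows that every orbit in which a choice is made splits. By Lemma 2, the orbits of $K_t$ on $X_i\sqcup Y$ are $X_i,Y_1,\dots,Y_s$ for all $t\le R$. If step $R$ were performed, a cell stamped at that step would have $R+1$ distinct orbits under $K_0,\dots,K_R$, contrary to Lemma 3. So the process stops earlier.

Carry this out for every $i$. Let $h_0$ record $\theta$ and the final stamp of each letter. Let $E_i$ and $E_i'$ be the sets of row vectors of $h_0c$ and $h_0c'$ with indices in $X_i$; for different $i$ these sets may overlap. We need three properties, in whose proofs $h$ denotes the last mapping constructed for class $i$.

(i) *Every row contains a letter with stamp 0.* The last step, if there is one, leaves some letter of class $i$ unchosen, and that letter occurs in every row of the class.

(ii) *All vectors of $E_i$ and $E_i'$ have the same multiplicity among the rows indexed by $X_i$. In particular, $|E_i|=|E_i'|$.* Indeed, by stability any two rows of class $i$ in $hc,hc'$ are related by an isomorphism, and it preserves $X_i$.

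(iii) *If $(f,g)\in\operatorname{Sym}(X_i)\times\prod_j\operatorname{Sym}(Y_j)$ carries $h_0c$ to $h_0c'$ on $X_i\times Y$, then it carries $c$ to $c'$ there.* To see this, extend it by the identity on the other rows to an isomorphism from $hc$ to $hc'$. Let it take a cell $x\in X_i\times Y$ to $x'$, and choose $x''$ with $c(x'')=c'(x')$. Then

$$(hc,x)\cong(hc',x')\cong(hc,x'').$$

So $x$ and $x''$ lie in one orbit of the last group $K_t$, and $c(x)=c(x'')=c'(x')$.

*Second stage.* We construct mappings $h_1,h_2,\dots$, and let $L_t$ be the group of column parts of the automorphisms of $h_tc$. The group $L_0$ acts on $\Omega=\bigcup_iE_i$, and $|\Omega|\le q$. At step $t\ge1$, in every $L_{t-1}$-orbit on $\Omega$ that properly contains some $E_i$, choose one such $i$. Obtain $h_t$ from $h_{t-1}$ by replacing the stamp 0, on the letters of the chosen classes, by a new symbol $t^*$. Stop when no choice is possible.

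Replacing $t^*$ by 0 recovers $h_{t-1}$, so $L_t\le L_{t-1}$. By (i), the rows of the chosen classes are exactly those containing $t^*$. Hence $L_t$ preserves the union of the chosen sets $E_i$. It then preserves each of them, since they lie in different $L_{t-1}$-orbits. So no class is chosen twice, and every orbit in which a choice is made splits.

For $t\le R$, the mapping $h_t$ has at most $4R\le m$ values. By stability and Lemma 2, the orbits of $L_t$ on $Y$ are $Y_1,\dots,Y_s$, and each $E_i$ lies in one $L_t$-orbit. If a class $i$ were chosen at step $R$, a vector of $E_i$ would have $R+1$ distinct orbits under $L_0,\dots,L_R$. This again contradicts Lemma 3. We therefore reach a mapping $h_t$ and a group $L=L_t$ such that every $E_i$ is an $L$-orbit.

By stability there is an isomorphism $(f,g)$ from $(h_tc,z)$ to $(h_tc',z')$. Also, any row of class $i$ in $h_tc$ is taken to any row of class $i$ in $h_tc'$ by some isomorphism, whose column part necessarily lies in $gL$. Hence $E_i'\subseteq gE_i$, and (ii) gives equality.

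By (ii) again, there are permutations $f_i$ of the sets $X_i$ such that $(f_i,g)$ carries $h_0c$ to $h_0c'$ on $X_i\times Y$. For the class containing $z$ and $z'$, we may choose $f_i$ to agree with $f$ on the row of $z$. By (iii), these permutations together with $g$ form an isomorphism from $(c,z)$ to $(c',z')$. Lemma 1(b) completes the proof. ∎

COROLLARY. *If $l\ge3$ and $q\ge\frac12l!\lceil\log(l+1)\rceil$, then*

$$l-1\le\gamma(q,l)\le w(q,l)=l.$$

*If $q\ge l\ge2$ and $q\ge16$, then (1) holds both for $p=\lceil\log\gamma(q,l)\rceil$ and for $p=\lceil\log w(q,l)\rceil$.*

PROOF. The first statement follows from Theorem 1 with $k=l$, Theorem 3 and Lemma 1(c). The upper bound in (1) follows from Theorems 3 and 4. For the lower bound put $k=\min\{l,\lfloor\log q/\log\log q\rfloor\}$. If $k<3$, the bound is trivial. Otherwise $\frac12k!\lceil\log(k+1)\rceil\le k^k\le q$, and Theorem 1 gives $\gamma(q,l)\ge k-1$. ∎

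REMARK. We have not decided whether $\gamma(q,l)$ equals $l-1$ or $l$ in the first statement, and we do not claim that the constant 6 in (1) is best possible. Theorems 1–3 do not depend on the classification of finite simple groups.
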